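\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Xt}{\widetilde{X}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{$K$-user Interference Channels: A One-Inequality Proof of the General Outer Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tuninetti's outer bound for the memoryless $K$-user interference channel
consists of two families of sum-rate constraints, originally proved by
separate arguments. We obtain both from one inequality on the equivocation
of the codewords. Summed along a path it gives the first family, and summed
around the cycles of a permutation it gives the second. The second family
comes out in terms of mutual information, and implies the original entropy
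form when the entropies are finite.

Two points of the original statement are made precise. The side information
in the second family is defined through a dummy input, which is not needed
for additive channels. The bound is taken with its closure, which is not
needed for finite alphabets or for jointly Gaussian noises.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Much of what is known about the limits of the memoryless $K$-user
interference channel ($K$-IFC) rests on single-letter outer bounds.
The channel is a kernel from the inputs $X=(X_1,\ldots,X_K)$ to the outputs
$(Y_1,\ldots,Y_K)$, applied independently at each of $n$ times. Its alphabets
are arbitrary standard Borel spaces. The messages $W_1,\ldots,W_K$ are
independent, and $W_i$ is uniform on $\lceil \mathrm{e}^{nR_i}\rceil$ values.
Transmitter $i$ maps $W_i$ to a codeword $X_i^n$, possibly under an average
cost constraint, and receiver $i$ estimates $W_i$ from $Y_i^n$.
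We call $(R_1,\ldots,R_K)$ achievable if all error probabilities can be
driven to zero as $n\to\infty$. The closed convex hull of the achievable
vectors is the capacity region.

Tuninetti~\cite[Th.1]{tun} bounded this region by two families of
constraints. The first extends a two-user Gaussian bound of
Kramer~\cite{kramer}, and the second extends one of Etkin, Tse and
Wang~\cite{etw}.

{\em Our aim is to show that both families are sums of one and the same
three-line inequality.}

\subsection{Past Work}

In~\cite{tun} the first family is proved by giving each receiver the inputs
and outputs of its predecessors, expanding into a double sum, exchanging the
order of summation and recombining. The second family uses a different
genie and a different calculation. Each receiver contributes four
$n$-letter entropies, two of which cancel across receivers as
in~\cite{egc,etw}. The reduction of the other two to single letters is
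left to the reader.

The shortest earlier derivations known to us are in the companion
paper~\cite{tun3}, for three users. There the first family follows by
telescoping output entropies (see also~\cite{tuncoop}), while the second
keeps its own argument. That paper also writes the second family in terms of
mutual information in the Gaussian case. Bounds of the second type are
described in~\cite{tuncoop} as requiring invertibility conditions on the
channel. Another genie-based sum-rate bound for discrete channels is due to
Liu, Nair and Xia~\cite{lnx}.

The first family is also related to the generalized cut-set bound of
Shomorony and Avestimehr~\cite{sa} for deterministic networks, and to its
noisy counterpart by Kamath and Kim~\cite{kk}. The proof in~\cite{sa} applies
the chain rule alternately to outputs and to decoded messages. Our sum along
a path uses the same bookkeeping, and we claim no novelty for that idea.

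Closest to our purpose is the work of Kiamari and Avestimehr~\cite{ka}.
For invertible deterministic channels with two or three users, they derive
bounds of both types from the bound of~\cite{sa}. To reach the second type
they build a network with many replicas of each user, choose a sequence of
cuts in it, and let the number of replicas tend to infinity
(see also~\cite{ysj} on replication).
{\em We treat both types together without an enlarged network, a limit over
replicas, or any invertibility assumption.}
One dummy codeword per receiver suffices. Rerunning the channel with a
dummy message is a device already used by Prabhakaran and
Viswanath~\cite{pv}.

\subsection{Contributions and Paper Organization}
This paper offers the following.
\begin{enumerate}
\item
Section~\ref{sec:main} states the bound and reduces it to
inequality~\eqref{eq:key}. The earlier proofs are not long, and the saving is
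in their structure: one chain-rule expansion and one single-letterization
serve both families. The only $n$-letter entropies in the proof of the theorem
are those of codewords, which are always finite.
\item
Section~\ref{sec:gauss} checks that, for jointly Gaussian noises, the dummy
input and the closure both disappear, leaving the bound as it is used
in~\cite{tun}.
\end{enumerate}
Conclusions are drawn in Section~\ref{sec:conc}. The Appendix contains the
complete proof, which uses only Fano's inequality and the basic rules for
entropy and mutual information~\cite{ct}.

\section{Main Result}
\label{sec:main}

An {\em input law} is a distribution $P=P_Q\prod_{u=1}^K P_{X_u|Q}$ that
meets the cost constraints, if any. For a set of users $\mathcal{A}$, write
$X(\mathcal{A})=(X_u)_{u\in\mathcal{A}}$.

The {\em dummy input} $\Xt_j$ is, given $Q$, a copy of $X_j$ independent
of $X$. Let $Y_{\backslash j}$ be the output of receiver $j$ when $\Xt_j$ is
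sent in place of $X_j$ and the other inputs are unchanged. Thus, for each
value of $Q$, the law of $Y_{\backslash j}$ given $\Xt_j=x$ is the law of
$Y_j$ given $X_j=x$.

Outputs may be {\em coupled} freely. In~\eqref{eq:path} they may be drawn
from $X$ by any kernel with marginals $P_{Y_i|X}$. In each term
of~\eqref{eq:cycle}, the pair $(Y_i,Y_{\backslash j})$ may be drawn from
$(X,\Xt_j)$ by any kernel with the two prescribed marginals.

\begin{theorem}\label{th:main}
Let $\Oc$ be the set of $R\in\mathbb{R}_+^K$ for which some input law satisfies
\begin{subequations}
\begin{align}
\sum_{u\in\Sc}R_u &\le \sum_{k=1}^{m}
I\big(X_{\pi_k},\ldots,X_{\pi_m};Y_{\pi_k}\,\big|
\nonumber\\[-2mm]
&\hspace{19mm}(X_{\pi_\ell},Y_{\pi_\ell})_{\ell<k},X(\Sc^c),Q\big),
\label{eq:path}\\
\sum_{u\in\Sc}R_u &\le \sum_{k=1}^{m}
I\big(X;Y_{s_k}\,\big|\,Y_{\backslash\pi_k},\Xt_{\pi_k},Q\big)
\label{eq:cycle}
\end{align}
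\end{subequations}
for every nonempty $\Sc=\{s_1<\cdots<s_m\}\subseteq[1:K]$, every ordering
$(\pi_1,\ldots,\pi_m)$ of $\Sc$, and every coupling.
For any memoryless $K$-IFC, the closure of $\Oc$ contains the capacity region.

When the conditional entropies of the outputs, discrete or differential, are
finite, the right side of~\eqref{eq:cycle} equals
\begin{align}
\sum_{k=1}^{m}\Big[&H(Y_{s_k}|Y_{\backslash\pi_k},\Xt_{\pi_k},Q)
\nonumber\\[-2mm]
&-H(Y_{\backslash\pi_k}|Y_{s_k},X,\Xt_{\pi_k})\Big].
\label{eq:ent}
\end{align}
\end{theorem}

\begin{IEEEproof}
For a code of length $n$ with codewords $X^n=(X_1^n,\ldots,X_K^n)$, put
\[
r_i=\tfrac1n I(X_i^n;Y_i^n),\qquad U(T)=H(X^n|T^n).
\]
Thus $U(T)$ is the equivocation of all the codewords given a side
information sequence $T^n$. For memoryless side information,
\begin{align}
&U(T)-U(T,X_i,Y_i)\nonumber\\
&\qquad\le H(X_i^n)+n\big[I(X;Y_i|T,Q)-r_i\big].
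\label{eq:key}
\end{align}
It remains to choose one $T$ for each $i\in\Sc$ so that the left sides add up
to at least $\sum_{i\in\Sc}H(X_i^n)$. The conditioning variables
in~\eqref{eq:path} do so by telescoping along a path, and those
in~\eqref{eq:cycle} by telescoping around cycles. The Appendix gives every
step.
\end{IEEEproof}

\medskip
The following remarks compare this statement with~\cite[Th.1]{tun}.
None of them is used in its proof.
\begin{enumerate}

\item
Constraint~\eqref{eq:path} is~\cite[eq.(1a)]{tun}. Deleting $Q$
from~\eqref{eq:ent} can only increase it, and gives~\cite[eq.(1b)]{tun} with
the conditioning on $\Xt_{\pi_k}$ displayed. Since one input law serves all
couplings, each constraint may be minimized over its own coupling, as
in~\cite[Remark 2]{tun}.

\item
In~\cite{tun}, $Y_{\backslash j}$ is specified only as having the conditional
law of $Y_j$ given $X_j$. That law depends on the value conditioned on, and
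$\Xt_j$ records this value. It cannot simply be averaged out.
Take binary inputs, $Y_j=X_j$ and $\Sc=\{j\}$, so that
$Y_{\backslash j}=\Xt_j$. Without the extra conditioning the constraint
would read
\begin{align*}
R_j&\le H(X_j|\Xt_j)-H(\Xt_j|X)\\
&\le H(X_j)-H(X_j|Q).
\end{align*}
Adding $R_j\le H(X_j|Q)$ from~\eqref{eq:path} would give the false bound
$2R_j\le\log2$.

\item
For some channels $Y_{\backslash j}$ can be given a meaning without a dummy
input. Let $V_j$, $j\in[1:K]$, be any additional memoryless outputs of $X$
such that, for every code,
\begin{equation}
H(V_j^n)\le H(Y_j^n|X_j^n).
\label{eq:V}
\end{equation}
This is the property behind the cancellation in~\cite{tun,tun3}. It holds
with equality for the interference plus noise of an additive channel.
When the entropies are finite, the constraints
\begin{align}
\sum_{u\in\Sc}R_u\le\sum_{k=1}^m\big[&H(Y_{s_k}|V_{\pi_k},Q)
\nonumber\\[-2mm]
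&-H(V_{\pi_k}|Y_{s_k},X)\big]
\label{eq:entV}
\end{align}
also follow from~\eqref{eq:key}, for every coupling, and may be added to the
definition of $\Oc$ (see the Appendix). So~\cite[eq.(1b)]{tun} follows exactly
as printed under any such reading of $Y_{\backslash j}$.

\item
For finite alphabets $\Oc$ is closed. Indeed, each right side and each
cost is of the form $\E[f(p_Q)]$, where $p_Q$ is the product distribution
selected by $Q$ and $f$ is continuous. The product distributions form a
compact set, so any sequence of laws of $p_Q$ has a weakly convergent
subsequence. All the constraints pass to its limit.

\item
For general alphabets the closure, which is not written in~\cite{tun}, is
necessary. Let $X_1$ range over $(0,1)$ and let $Y_1$ be Bernoulli with
parameter $X_1$. Then $(\log2,0,\ldots,0)$ is in the capacity region, but
\eqref{eq:path} gives $R_1\le\log2-H(Y_1|X_1)<\log2$ for every input law.

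\end{enumerate}

\section{Gaussian channels}
\label{sec:gauss}

We recall the model and then recover the form of the bound that is
evaluated in~\cite{tun,tun3}.

\subsection{The Gaussian Channel Model}
Here $Y_i=\sum_u h_{i,u}X_u+Z_i$, with fixed complex gains, inputs of average
power at most one, and $Z_i\sim\mathcal{CN}(0,1)$. Then
\[
Y_{\backslash j}=h_{j,j}\Xt_j+V_j,\qquad
V_j=\sum_{u\ne j}h_{j,u}X_u+Z_j',
\]
where $Z_j'\sim\mathcal{CN}(0,1)$. We consider couplings in which the noises
are jointly circularly symmetric Gaussian and independent of all inputs.

\subsection{Removing the dummy input and the closure}

\begin{corollary}
For each such coupling, every point of the capacity region
satisfies~\eqref{eq:path} and
\[
\sum_{u\in\Sc}R_u\le\sum_{k=1}^m I(X;Y_{s_k}|V_{\pi_k}),
\]
both evaluated with independent $\mathcal{CN}(0,1)$ inputs and constant~$Q$.
\end{corollary}

\begin{IEEEproof}
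The pairs $(\Xt_j,Y_{\backslash j})$ and $(\Xt_j,V_j)$ determine each other,
and given $Q$ the dummy input is independent of $(X,Y_i,V_j)$. Hence the terms
of~\eqref{eq:cycle} equal $I(X;Y_i|V_j,Q)$.

Every term in the theorem is now $I(X;Y_i|T,Q)$ with $T$ linear in $X$ and the
noises. Let $aT$ be the least-squares estimate of $Y_i$ under independent
$\mathcal{CN}(0,1)$ inputs, and let $\sigma^2$ be its error variance.
Under any input law, conditional independence and the power constraints give
$\E[\mathrm{Var}(Y_i-aT|Q)]\le\sigma^2$. The Gaussian entropy bound~\cite{ct}
and Jensen's inequality then give
$h(Y_i|T,Q)\le\log(\pi\mathrm{e}\sigma^2)$, with equality for the Gaussian
inputs. The subtracted entropy $h(Y_i|T,X)$ does not depend on the input law.
If it is $-\infty$, then either $\sigma>0$ and the term is infinite for the
Gaussian inputs, or $\sigma=0$ and the term vanishes for all inputs.

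The Gaussian inputs therefore maximize all terms at once. The polyhedron they
define is closed and contains $\Oc$, so it contains the capacity region.
\end{IEEEproof}

When $Z_i$ and $Z_j'$ are not perfectly correlated,
$h(Z_i|Z_j')=h(Z_j'|Z_i)$ is finite. Then
$I(X;Y_i|V_j)=h(Y_i|V_j)-h(V_j|Y_i,X)$, which is the summand
of~\cite[eq.(1b)]{tun}.

\section{Conclusions}
\label{sec:conc}
Both halves of Tuninetti's outer bound keep account of the same quantity,
the equivocation of the codewords. One inequality limits how far a receiver
can lower it. The constraints of Kramer type and of Etkin--Tse--Wang type
differ only in whether these decrements are added along a path or around
cycles.

\appendix

Fix a code of length $n$. Write $A[t]$ for the $t$-th letter of a sequence
$A^n$, and $A$ for $A[Q]$, where $Q$ is an independent uniform time index.
The law of $(Q,X)$ is an input law that depends only on the code. We show that
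$(r_1,\ldots,r_K)$ satisfies all the constraints for this law.
This suffices: if the error probabilities are at most $\epsilon_n$, Fano's
inequality gives $r_i\ge(1-\epsilon_n)R_i-\frac{\log2}{n}$, and $\Oc$ is
stable under lowering rates and is convex (put the mixing variable into $Q$).

\medskip
{\bf Proof of~\eqref{eq:key}.}
By memoryless side information we mean that, given $(X[t],T[t])$, the letter
$Y_i[t]$ is independent of $(X^n,T^n,Y_i^{t-1})$. This holds in every use
below, because the outputs are drawn letter by letter from the inputs and any
dummy input is part of $T$. We have
\begin{align*}
&U(T)-U(T,X_i,Y_i)\\
&\stackrel{\rm(a)}{=}\sum_{t} I(X^n;Y_i[t]\,|\,T^n,Y_i^{t-1})
   +H(X_i^n|T^n,Y_i^n)\\
&\stackrel{\rm(b)}{\le}\sum_{t} I(X^n,T^n,Y_i^{t-1};Y_i[t]\,|\,T[t])
   +H(X_i^n|Y_i^n)\\
&\stackrel{\rm(c)}{=} nI(X;Y_i|T,Q)+H(X_i^n)-nr_i .
\end{align*}
Here (a) is the chain rule for $I(X^n;Y_i^n,X_i^n|T^n)$, (b) adds
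nonnegative mutual informations, and (c) uses memorylessness and the
definitions of $Q$ and $r_i$.

\medskip
{\bf Proof of~\eqref{eq:path}.}
Let $T_0=X(\Sc^c)$ and $T_k=(T_{k-1},X_{\pi_k},Y_{\pi_k})$.
Sum~\eqref{eq:key} over $(i,T)=(\pi_k,T_{k-1})$. The codewords are
independent and $T_m^n$ contains them all, so the left sides add up to
\[
U(T_0)-U(T_m)=\sum_{u\in\Sc}H(X_u^n).
\]
This leaves $\sum_{u\in\Sc}r_u\le\sum_k I(X;Y_{\pi_k}|T_{k-1},Q)$, which
is~\eqref{eq:path}.

\medskip
{\bf Proof of~\eqref{eq:cycle}.}
For $(i,j)=(s_k,\pi_k)$, let $\Xt_j^n$ be an independent copy of the codeword
$X_j^n$, and take $T=(\Xt_j,Y_{\backslash j})$. Jointly with the codewords
other than $X_j^n$, the sequence $T^n$ is distributed as $(X_j^n,Y_j^n)$,
and $X_j^n$ is independent of all of these. Hence
$U(T)=H(X_j^n)+U(X_j,Y_j)$. Since conditioning cannot increase entropy,
\begin{align*}
&U(T)-U(T,X_i,Y_i)\\
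&\qquad\ge H(X_j^n)+U(X_j,Y_j)-U(X_i,Y_i).
\end{align*}
As $k$ varies, $i$ and $j$ each run through $\Sc$ once. So the left sides
of~\eqref{eq:key} add up to at least $\sum_{u\in\Sc}H(X_u^n)$, which
leaves~\eqref{eq:cycle}. The outer bound is proved.

\medskip
{\bf The entropy form~\eqref{eq:ent}.}
With the same $i,j,T$, expanding $H(Y_i,Y_{\backslash j}|X,\Xt_j)$ in both
orders gives
\[
H(Y_j|X)+H(Y_i|T,X)=H(Y_i|X)+H(Y_{\backslash j}|Y_i,X,\Xt_j).
\]
On summing over $k$, the first terms on the two sides cancel. Substituting in
$I(X;Y_i|T,Q)=H(Y_i|T,Q)-H(Y_i|T,X)$ yields~\eqref{eq:ent} and completes
the proof of Theorem~\ref{th:main}.

\medskip
{\bf The variant~\eqref{eq:entV} in Remark 3.}
Put $c_j=H(V_j|X)-H(Y_j|X)$. By memorylessness, \eqref{eq:V} says that
$I(X^n;V_j^n)\le I(X^n;Y_j^n|X_j^n)-nc_j$, that is,
\[
U(V_j)\ge H(X_j^n)+U(X_j,Y_j)+nc_j .
\]
The proof of~\eqref{eq:cycle} with $T=V_j$ therefore gives
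\[
\sum_{u\in\Sc}r_u\le
\sum_{(i,j)}\big[H(Y_i|V_j,Q)-H(Y_i|V_j,X)-c_j\big],
\]
where $(i,j)$ runs over the pairs $(s_k,\pi_k)$. Expanding $H(Y_i,V_j|X)$ in
both orders and summing shows that
\[
\sum_{(i,j)}\big[H(Y_i|V_j,X)+c_j\big]=\sum_{(i,j)}H(V_j|Y_i,X),
\]
and~\eqref{eq:entV} follows. Its right side is again an average over $Q$, so
adding it keeps $\Oc$ convex.

\end{document}
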